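\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\strnim}{\textsc{StrNim}}
\newcommand{\nim}{\textsc{Nim}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ppos}{\mathcal{P}\mathit{pos}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\DeclareMathOperator{\lcm}{lcm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{StrNim with variable runs:\\ periodic for two, not context-free for three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mizuno, Yoshinaka and Shinohara proved that, for fixed $j$, the $\PP$-positions of \strnim{} of the form $\ta^i\tb^j\ta^k$ are periodic.
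We show that periodicity holds whenever two runs vary inside an arbitrary fixed context, with an explicit period that depends only on the length of the context.
If three or more separate runs vary freely, the $\PP$-positions never form a context-free language.
Moreover, a family of strings over a finite alphabet that is closed under moves has periodic $\PP$-positions if and only if the length of the third longest run is bounded.
\end{abstract}

\section{Introduction}

In \nim{}, two players take turns reducing one of several heaps, and the player left without a move loses.
Bouton~\cite{bouton} described its losing positions, the $\PP$-positions, by a rule on binary digits.
For many variants no such rule is known, and one looks for periodicity instead (e.g.,~\cite{abrams,dress,hennessey,landman}).

\strnim{}, introduced by Mizuno, Yoshinaka and Shinohara~\cite{mys}, is a variant whose heaps are the runs of a string.
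When a run disappears, its neighbors merge if they consist of the same character.
Those authors proved that
\[
 L(j)=\{(i,k)\mid \ta^i\tb^j\ta^k\text{ is a $\PP$-position},\ i\le k\}
\]
is periodic for every $j\ge1$, and listed $L(1),\dots,L(6)$.
From Bouton's rule they also deduced that the $\PP$-positions over three characters are not context-free.
Independently, Abuku et al.~\cite{abuku} expressed the $\PP$-positions $\ta^i\tb^j\ta^k$ through the Grundy values of two-heap \nim{} with the terminal position removed, and determined the cases $j\le4$.

In this paper we determine how far the periodicity of $L(j)$ extends.
\begin{itemize}[noitemsep]
\item For all strings $u,v,w$ and characters $c,d$, the $\PP$-positions of the form $uc^ivd^kw$ are periodic.
One period, of size $e^{(1+o(1))n^2}$, serves all contexts with $|uvw|=n$ (Theorem~\ref{thm:two}).
\item If three or more separate runs vary freely, the $\PP$-positions are not context-free, whatever the characters and the context (Theorem~\ref{thm:three}).
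In particular, non-context-freeness already holds over two characters.
\item The least common period of $L(1),\dots,L(j)$ lies between $j/2$ and $\exp(O(j^{3/2}\sqrt{\log j}))$ (Theorem~\ref{thm:Lj}).
The argument of~\cite{mys} gives the upper bound $2^{O(j^2)}$ and no lower bound.
\item Over a finite alphabet, a family closed under moves has periodic $\PP$-positions exactly when the length of the third longest run is bounded.
Otherwise its $\PP$-positions are not even semilinear in the run lengths (Theorem~\ref{thm:class}).
\end{itemize}

The closest earlier result to the qualitative part of Theorem~\ref{thm:two} is Hennessey's periodicity theorem for Tree Nim with two varying leaves~\cite{hennessey}.
Like those in~\cite{abrams,dress,landman,mys}, it rests on a finite-state argument, and so does ours.
For the bounds we add a lattice argument from the theory of nonexpansive maps~\cite{nussbaum,scheutzow}.
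Bounds of a similar kind for games of Wythoff's type were, as we recall, obtained by Askgaard~\cite{askgaard}.
For three runs we have no formula like Bouton's to work with.
Instead, we show that a simply structured set of $\PP$-positions would leave too many other positions without a winning move.

\section{Preliminary}

Let $\N=\{0,1,\dots\}$ and $\Z_p=\Z/p\Z$, and write $[l,r]$ for the set of integers from $l$ to $r$.
Strings are taken over a finite alphabet $\Sigma$, and $\varepsilon$ is the empty string.
A \emph{run} is a maximal nonempty substring whose characters are all equal.

A set $S\subseteq\N^2$ is \emph{$(T,p)$-periodic}, where $p\ge1$, if
\[
 (i,k)\in S\iff(i+p,k+p)\in S\qquad\text{for all }i,k\ge T.
\]
This remains true if $T$ is increased or $p$ is replaced by a multiple.
We say that $S$ \emph{has period} $p$ if it is $(T,p)$-periodic for some $T$.
When $|i-k|$ is bounded on $S$, this means that $S$ is the union of a finite set and finitely many progressions $\{(i+pt,k+pt)\mid t\in\N\}$, which is the notion used in~\cite{mys}.

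A \emph{linear set} has the form $\mathbf b+\N\mathbf g_1+\dots+\N\mathbf g_r$ with $\mathbf b$ and the \emph{generators} $\mathbf g_1,\dots,\mathbf g_r$ in $\N^m$.
A \emph{semilinear set} is a finite union of linear sets.
We use the following classical facts.
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item If $a_1,\dots,a_m$ are distinct characters and $\{a_1^{x_1}\cdots a_m^{x_m}\mid x\in S\}$ is context-free, then $S$ is a finite union of linear sets in which every generator has at most two nonzero coordinates~\cite[Theorem~5.4.2]{ginsburg}.
\item A semilinear set is definable in Presburger arithmetic~\cite{gs}.
By quantifier elimination, it is therefore a finite Boolean combination of linear inequalities and linear congruences modulo some $p$.
\item The largest order $\lambda(r)$ of a permutation of $r$ points satisfies $\ln\lambda(r)\sim\sqrt{r\ln r}$~\cite{landau}.
By the prime number theorem, $\ln\lcm(1,\dots,r)\sim r$.
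\end{enumerate}

\section{The Rule of StrNim and Patterns}

\begin{definition}[\cite{mys}]
In \strnim{}, two players move alternately on a string.
A move deletes one or more characters from a single run.
The player who faces $\varepsilon$ loses.
\end{definition}

Let $\nxt(s)$ be the set of strings reachable from $s$ in one move.
The result of a move is determined by the run and the number of deleted characters, so $|\nxt(s)|\le|s|$.
The set $\ppos$ of $\PP$-positions consists of the strings $s$ with $\nxt(s)\cap\ppos=\emptyset$, and all other strings are $\NN$-positions.
Reversing a string or permuting the alphabet gives an isomorphic game.
If $s$ and $s'$ share no character, then $ss'$ is the disjunctive sum of $s$ and $s'$.

\begin{definition}
A \emph{pattern with $m$ variable runs} is a tuple $\tau=(u_0,c_1,u_1,\dots,c_m,u_m)$ with $u_t\in\Sigma^*$ and $c_t\in\Sigma$.
Its \emph{size} is $|u_0u_1\cdots u_m|$.
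For $x\in\N^m$ let
\[
 \tau(x)=u_0c_1^{x_1}u_1\cdots c_m^{x_m}u_m,
 \qquad S(\tau)=\{x\in\N^m\mid\tau(x)\in\ppos\}.
\]
The pattern is \emph{proper} if, in $u_0c_1u_1\cdots c_mu_m$, each displayed character $c_t$ differs from the characters adjacent to it.
\end{definition}

For example, $\ta^{x_1}\tb^{x_2}\ta^{x_3}$ and $\tb\ta^{x_1}\tb\tc\ta^{x_2}$ come from proper patterns, while $\ta^{x_1}\ta^{x_2}$ does not.
Let $\nxt(\tau)$ be the set of patterns obtained by replacing one $u_t$ with a member of $\nxt(u_t)$.
If $\tau$ has size $n$, there are at most $n$ of them, all of smaller size.
If $\tau$ is proper and all coordinates of $x$ are positive, then each $c_t^{x_t}$ is a run of $\tau(x)$, and hence
\begin{equation}\label{eq:moves}
\begin{split}
 \nxt(\tau(x))={}&\{\tau(x')\mid x'\text{ arises from $x$ by decreasing one coordinate}\}\\
 &\cup\{\tau'(x)\mid\tau'\in\nxt(\tau)\}.
\end{split}
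\end{equation}

\section{Results}

We start by extending to an arbitrary run the counting argument that~\cite{mys} gives for the last run of a string.
Hennessey~\cite{hennessey} uses the same argument for Tree Nim.

\begin{lemma}\label{lem:one}
Let $u,w\in\Sigma^*$ and $c\in\Sigma$.
At most one $x\in\N$ satisfies $uc^xw\in\ppos$, and such an $x$ is at most $|uw|+1$.
It exists if $u$ does not end with $c$ and $w$ does not begin with $c$.
\end{lemma}

\begin{proof}
Decreasing $x$ is a move, which gives uniqueness.
Assume that $u$ does not end with $c$ and $w$ does not begin with $c$, and suppose that no $x\in[0,|uw|+1]$ gives a $\PP$-position.
Then for each $x\in[1,|uw|+1]$ there is a winning move inside $u$ or $w$.
There are at most $|uw|$ such moves, so one of them wins for two values of $x$.
This contradicts uniqueness.
The bound in the general case follows by absorbing the adjacent copies of $c$ into $c^x$.
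\end{proof}

A \emph{line} in $\N^m$ is obtained by fixing all coordinates but one.
Given $\tau$, call $x\in\N^m$ \emph{exposed} if its coordinates are positive, $x\notin S(\tau)$, and no point of $S(\tau)$ arises from $x$ by decreasing one coordinate.

\begin{lemma}\label{lem:lines}
Let $\tau$ be a pattern of size $n$.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item Every line contains at most one point of $S(\tau)$.
\item Every $x\in S(\tau)$ satisfies $x_t\le n+1+\sum_{r\ne t}x_r$ for all $t$.
\item If $\tau$ is proper, every line whose fixed coordinates are positive meets $S(\tau)$.
\item If $\tau$ is proper, every line contains at most $n$ exposed points.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a)--(c) follow from Lemma~\ref{lem:one}.
By~\eqref{eq:moves}, an exposed point lies in $S(\tau')$ for some $\tau'\in\nxt(\tau)$.
Applying (a) to each $\tau'$ gives (d).
\end{proof}

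\subsection{Non-context-freeness for three runs}

\begin{theorem}\label{thm:three}
For every proper pattern $\tau$ with at least three variable runs, the language $\{\tau(x)\mid x\in S(\tau)\}$ is not context-free.
\end{theorem}

\begin{proof}
Suppose that it is context-free.
Fixing $x_4=\dots=x_m=1$ gives a proper pattern and intersects the language with a regular set, so we may assume $m=3$.
Let $S=S(\tau)$.
A nondeterministic finite transducer can read $\tau(x)$ and write $a_1^{x_1}a_2^{x_2}a_3^{x_3}$.
Such transducers preserve context-freeness, so (F1) applies to $S$.

\medskip\noindent
\emph{Step 1: the shape of $S$.}
By Lemma~\ref{lem:lines}(b), a nonzero generator with at most two nonzero coordinates must be a multiple of one of
\[
 \mathbf e_1=(0,1,1),\qquad \mathbf e_2=(1,0,1),\qquad \mathbf e_3=(1,1,0).
\]
Let $p$ be a common multiple of the multipliers that occur.
Splitting the linear sets into residue classes, we write $S$ as a finite union of sets
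\[
 \mathbf b+\sum_{t\in I}\N p\,\mathbf e_t,\qquad I\subseteq\{1,2,3\}.
\]
Here $|I|=3$ is impossible, since $\mathbf b+p\mathbf e_1$ and $\mathbf b+p\mathbf e_2+p\mathbf e_3$ are distinct points on one line.
Call a set with $I=\{1,2,3\}\setminus\{t\}$ a \emph{sheet of type $t$}.
On such a sheet, $x_t$ is the sum of the other two coordinates plus a constant.
All points of a sheet have the same residue modulo $p$.
Let $R_t\subseteq\Z_p^3$ be the set of residues of the sheets of type $t$.
We claim:
\begin{quote}
$(*)$ Let $\{r,s,t\}=\{1,2,3\}$.
Every pair of residues in coordinates $r$ and $s$ extends to exactly one element of the disjoint union $R_t\sqcup R_r$.
\end{quote}
The properties used are symmetric in the coordinates, so take $(t,r,s)=(1,2,3)$.
Choose $y$ and $z$ in the given residue classes with both $z$ and $y-z$ large, and consider the line $x_2=y$, $x_3=z$.
On a set with $|I|\le1$, one of $x_2$, $x_3$, $x_2-x_3$ is constant.
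On a sheet of type~3, $x_2-x_3$ is bounded above.
The line therefore misses all of these sets.

A sheet of type 1 or 2 meets the line if and only if its residue extends the given pair.
The intersection has $x_1=y+z+O(1)$ for type~1 and $x_1=y-z+O(1)$ for type~2.
By Lemma~\ref{lem:lines}(a) and (c), the line contains exactly one point of $S$.
Hence such a sheet exists, and all such sheets have the same residue and the same type.
This proves $(*)$.

\medskip\noindent
\emph{Step 2: a residue with three high pairs.}
Call a pair of residues in two coordinates \emph{high} if it extends to an element of $R_t$, where $t$ is the remaining coordinate.
Fix $\beta\in\Z_p$, and let $N_t$ be the number of elements of $R_t$ with second coordinate $\beta$.
Applying $(*)$ to the coordinates $\{2,3\}$ and $\{1,2\}$ gives
\[
 N_1+N_2=N_1+N_3=N_2+N_3=p.
\]
Thus $N_1=N_2=N_3=p/2$.
It follows that, for every second coordinate $\beta$, exactly $p/2$ first coordinates $\alpha$ make $(\alpha,\beta)$ high.
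Likewise, for every third coordinate $\gamma$, exactly $p/2$ first coordinates $\alpha$ make $(\alpha,\gamma)$ high.

Since $N_1>0$, we can take $(\alpha_0,\beta,\gamma)\in R_1$.
The pair $(\beta,\gamma)$ is high, and by $(*)$ neither $(\alpha_0,\beta)$ nor $(\alpha_0,\gamma)$ is high.
The two sets of $p/2$ first coordinates just described thus lie in $\Z_p\setminus\{\alpha_0\}$, so they have a common element $\alpha$.
All three pairs in $(\alpha,\beta,\gamma)$ are high.

\medskip\noindent
\emph{Step 3: too many exposed points.}
Let $M$ be large, and let $x\in[2M,3M]^3$ be congruent to $(\alpha,\beta,\gamma)$.
For each $t$, the line through $x$ on which coordinate $t$ varies meets a sheet of type $t$.
At the intersection, coordinate $t$ is at least $4M-O(1)>3M$.
By Lemma~\ref{lem:lines}(a), $x$ is exposed.
Some line therefore contains at least $\lfloor M/p\rfloor$ exposed points, contrary to Lemma~\ref{lem:lines}(d).
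\end{proof}

\begin{corollary}
Neither $\ppos\cap\ta^*\tb^*\ta^*$ nor $\ppos\cap\{\ta,\tb\}^*$ is context-free.
\end{corollary}

Two characters are necessary, since $\ppos\cap\ta^*=\{\varepsilon\}$.

\subsection{The form of $uc^ivd^kw$}

Let $Q_0=T_0=1$, and for $n\ge1$ let
\[
 Q_n=Q_{n-1}\cdot\lcm(1,\dots,2n+2),\qquad
 T_n=T_{n-1}+n+1+4^{n+1}Q_{n-1}.
\]
By (F3), both numbers are $e^{(1+o(1))n^2}$.

\begin{theorem}\label{thm:two}
Let $u,v,w\in\Sigma^*$, $c,d\in\Sigma$ and $n=|uvw|$.
The set $\{(i,k)\mid uc^ivd^kw\in\ppos\}$ is $(T_n,Q_n)$-periodic, and its members satisfy $|i-k|\le n+1$.
\end{theorem}

We need two lemmas.
The first is a finite form of the lattice argument of~\cite{nussbaum,scheutzow}, and we include its proof for completeness.

\begin{lemma}\label{lem:lattice}
Let $W$ be a finite set, and let $\Phi:2^W\to2^W$ preserve inclusion and cardinality.
There is a permutation of at most $|W|$ points whose order $r$ satisfies $\Phi^{t+r}=\Phi^t$ for all $t\ge2^{|W|}$.
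\end{lemma}

\begin{proof}
Let $\mathcal C$ be the family of sets lying on cycles of $\Phi$.
It contains $\emptyset$, and it contains $\Phi^t(A)$ for all $A$ and all $t\ge2^{|W|}$.
Choose $q\ge1$ such that $\Phi^q$ is the identity on $\mathcal C$.
For $A,B\in\mathcal C$ we have $\Phi^q(A\cap B)\subseteq A\cap B$ and $\Phi^q(A\cup B)\supseteq A\cup B$.
Cardinality is preserved, so both inclusions are equalities.
Hence $\mathcal C$ is closed under intersection and union.
On $\mathcal C$, both $\Phi$ and its inverse $\Phi^{q-1}$ preserve inclusion, and therefore they preserve unions.

Call a nonempty $J\in\mathcal C$ \emph{irreducible} if it is not the union of the members of $\mathcal C$ properly contained in it.
Such a $J$ has a point that belongs to none of those members, and $J$ is then the intersection of all members containing that point.
So there are at most $|W|$ irreducible sets.
The map $\Phi$ permutes them, say with order $r$.
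Every member of $\mathcal C$ is a union of irreducible sets, so $\Phi^r$ is the identity on $\mathcal C$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\tau$ be a proper pattern of size $n$ with two variable runs, and let $h=n+1$.
Suppose that $T\ge1$ and that $S(\tau')$ is $(T,p)$-periodic for every $\tau'\in\nxt(\tau)$.
Then $S(\tau)$ is $(T+h+4^hp,\,pr)$-periodic, where $r$ is the order of a permutation of at most $2h$ points.
\end{lemma}

\begin{proof}
Let $S=S(\tau)$ and $F=\bigcup_{\tau'\in\nxt(\tau)}S(\tau')$.
We say that $(i,k)$ lies in row $i$ and column $k$.
By Lemma~\ref{lem:lines}, each row and each column of positive index contains exactly one point of $S$, and $|i-k|\le h$ on $S$.
Write $(i,i+\delta_i)$ for the point in row $i$.
Let $W=[-h,h-1]$ and $i_0=T+h$.
For $i\ge i_0$ define
\begin{align*}
 A_i&=\{\delta\in W\mid (i',i+\delta)\in S\text{ for some }i'<i\},\\
 F_i&=\{\delta\in[-h+1,h-1]\mid(i,i+\delta)\in F\}.
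\end{align*}
Then $F_{i+p}=F_i$.
For an arbitrary $A\subseteq W$ let
\begin{align*}
 \mu_i(A)&=\min\bigl([-h,h]\setminus(A\cup F_i)\bigr),\\
 \varphi_i(A)&=\{\delta-1\mid\delta\in A\cup\{\mu_i(A)\},\ \delta\ne-h\}\subseteq W.
\end{align*}
The minimum exists because $h\notin A\cup F_i$.
Since $-h\notin F_i$, the set $A\cup\{\mu_i(A)\}$ always contains $-h$, so $\varphi_i$ preserves cardinality.
If $A\subseteq B$, then either $\mu_i(A)\in B$ or $\mu_i(A)=\mu_i(B)$, so $\varphi_i$ preserves inclusion.

We claim that $\delta_i=\mu_i(A_i)$.
We have $\delta_i\notin A_i\cup F_i$, as no move joins two $\PP$-positions.
Suppose that $-h\le\delta<\delta_i$ and $\delta\notin A_i\cup F_i$.
If $\delta=-h$, the point of $S$ in column $i-h\ge1$ lies in a row of index at most $i$.
As $-h\notin A_i$, it lies in row $i$.
If $\delta>-h$, then $(i,i+\delta)\notin F$ and no point of $S$ precedes it in its row or column, so it belongs to $S$ by~\eqref{eq:moves}.
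In both cases row $i$ contains two points of $S$, a contradiction.
This proves the claim.
Column $i+h$ has no point of $S$ in a row before $i$, so the claim gives $A_{i+1}=\varphi_i(A_i)$.

Apply Lemma~\ref{lem:lattice} to $\Phi=\varphi_{i_0+p-1}\circ\dots\circ\varphi_{i_0}$.
Since $A_{i_0+tp}=\Phi^t(A_{i_0})$, we obtain $A_{i_1+pr}=A_{i_1}$ for $i_1=i_0+4^hp$.
Consequently $A_{i+pr}=A_i$ and $\delta_{i+pr}=\delta_i$ for all $i\ge i_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\tau=(u,c,v,d,w)$.
The bound on $|i-k|$ is Lemma~\ref{lem:lines}(b).
We prove periodicity by induction on $n$, distinguishing three cases.

Suppose that $v=\varepsilon$ and $c=d$.
By Lemma~\ref{lem:one}, every point of $S(\tau)$ satisfies $i+k\le n+1<2T_n$.
So $S(\tau)$ has no point with $i,k\ge T_n$, and the assertion holds.

Suppose that $\tau$ is improper for another reason.
Then some character of $u$, $v$ or $w$ is adjacent to a variable run of the same character.
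Deleting it gives a pattern $\sigma$ of size $n-1$ such that $\tau(i,k)$ is identically $\sigma(i+1,k)$ or identically $\sigma(i,k+1)$.
The assertion follows from that for $\sigma$.

Finally, suppose that $\tau$ is proper.
If $n=0$, the game is two-heap \nim{} and $S(\tau)=\{(i,i)\mid i\in\N\}$.
If $n\ge1$, apply Lemma~\ref{lem:step} with $(T,p)=(T_{n-1},Q_{n-1})$, and note that $r$ divides $\lcm(1,\dots,2n+2)$.
\end{proof}

\begin{corollary}
For every $g\in\N$, Theorems~\ref{thm:three} and~\ref{thm:two} hold for the positions of Grundy value $g$ in place of the $\PP$-positions, with $n+g$ in place of $n$.
\end{corollary}

\begin{proof}
Let $e$ be a new character.
By the Sprague--Grundy theorem, $s$ has value $g$ if and only if $se^g\in\ppos$.
Appending $e^g$ preserves the properness of a pattern and the context-freeness of a language.
\end{proof}

\subsection{The periods of $L(j)$}

When two of three variable runs play symmetric roles, we can bound the periods from below.

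\begin{lemma}\label{lem:sym}
Let $\tau$ be a proper pattern of size $n$ with three variable runs, and suppose that $S(\tau)$ is invariant under exchanging two of the coordinates.
List these two coordinates first, and let $S_z=\{(i,k)\mid(i,k,z)\in S(\tau)\}$.
If $S_0,\dots,S_Z$ all have period $p$, then $Z\le2(p+n)$.
Consequently, $S(\tau)$ is not semilinear.
\end{lemma}

\begin{proof}
Let $i$ be sufficiently large.
For $z\in[1,Z]$, let $f_z(i)$ be the unique $k$ with $(i,k)\in S_z$.
The difference $f_z(i)-i$ is bounded by Lemma~\ref{lem:lines}(b).
Symmetry and periodicity therefore give
\[
 f_z(f_z(i))=i,\qquad f_z(i+p)=f_z(i)+p.
\]
So $f_z(i)-i$ depends only on the residue of $i$, and $f_z$ induces an involution of $\Z_p$ that reverses its sign.
Thus, for each $z\in[1,Z]$, at least $p/2$ residues $i$ satisfy $f_z(i)\ge i$.

Now fix $i$ and count the $z\in[1,Z]$ with $f_z(i)\ge i$.
None of $S_0,\dots,S_Z$ contains $(i,i+p)$, because it would then contain both $(i+p,i)$ and $(i+p,i+2p)$.
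By Lemma~\ref{lem:lines}(a), at most $p$ values of $z$ have $f_z(i)\in[i,i+p-1]$.
For each remaining $z$ we have $f_z(i)>i+p$, and we check that $(i,i+p,z)$ is exposed.
\begin{itemize}[noitemsep]
\item Varying the second coordinate, we meet $S(\tau)$ only at $f_z(i)>i+p$.
\item Varying the first coordinate, we meet $S(\tau)$ only at $f_z(i+p)=f_z(i)+p>i$.
\item Varying the third coordinate within $[0,Z]$, we do not meet $S(\tau)$.
\end{itemize}
By Lemma~\ref{lem:lines}(d) there are at most $n$ such $z$.
Summing over $p$ consecutive values of $i$ yields $Zp/2\le p(p+n)$, as required.

Finally, suppose that $S(\tau)$ is semilinear, and take a description with modulus $p$ as in (F2).
For fixed $z$ and $\delta$, the truth of each inequality at $(i,i+\delta,z)$ is eventually constant in $i$.
For fixed $z$, only finitely many $\delta$ occur in $S(\tau)$.
Hence every $S_z$ has period $p$, contradicting the bound on $Z$.
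\end{proof}

\begin{theorem}\label{thm:Lj}
Let $\pi_j$ be the least common period of $L(1),\dots,L(j)$.
Then
\[
 \frac j2\le\pi_j\le\prod_{t=1}^j\lambda(2t+2)=\exp\bigl(O(j^{3/2}\sqrt{\log j})\bigr).
\]
The least periods of the sets $L(j)$ are unbounded, and $\{(i,j,k)\mid\ta^i\tb^j\ta^k\in\ppos\}$ is not semilinear.
\end{theorem}

\begin{proof}
Let $S_j=\{(i,k)\mid\ta^i\tb^j\ta^k\in\ppos\}$.
It is symmetric by reversal, so it has the same periods as $L(j)$.
The set $S_0=\{(0,0)\}$ has every period.

For $j\ge1$, the pattern $\tau=(\varepsilon,\ta,\tb^j,\ta,\varepsilon)$ is proper of size $j$, and the sets $S(\tau')$ with $\tau'\in\nxt(\tau)$ are $S_0,\dots,S_{j-1}$.
Setting $\pi_0=1$, Lemma~\ref{lem:step} gives $\pi_j\le\lambda(2j+2)\pi_{j-1}$.
Together with (F3), this proves the upper bound.

The lower bound and the failure of semilinearity follow from Lemma~\ref{lem:sym} with $n=0$.
If every $L(j)$ had a period at most $C$, then $\pi_j\le C!$ for all $j$, contrary to the lower bound.
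\end{proof}

\subsection{Families closed under moves}

A family $H\subseteq\Sigma^*$ is \emph{closed under moves} if $\nxt(s)\subseteq H$ for all $s\in H$, so that a game started in $H$ stays in $H$.
Deleting any one character is a move, so this means that $H$ contains all subsequences of its members.
For example, $\ta^*\tb^*\tc^*$ is closed under moves, and so is $\{\ta^i\tb^t\ta^k\mid i,k\in\N,\ t\le j\}$.

\begin{theorem}\label{thm:class}
Let $\Sigma$ be finite, and let $H\subseteq\Sigma^*$ be closed under moves.
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item There is $B$ such that no string in $H$ has three runs longer than $B$.
\item $\ppos\cap H$ is \emph{periodic}: it is the union of a finite set and finitely many sets of the form $\{uc^{pt}vd^{pt}w\mid t\in\N\}$ with $u,v,w\in\Sigma^*$, $c,d\in\Sigma$ and $p\ge1$.
\item $\ppos\cap H$ is context-free.
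\item For every pattern $\tau$, the set $\{x\mid\tau(x)\in\ppos\cap H\}$ is semilinear.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
A string with more than $3(B+1)|\Sigma|^2$ runs contains some substring $cd$ with $c\ne d$ at least $3(B+1)$ times.
These occurrences are disjoint, so the string has $c^{B+1}d^{B+1}c^{B+1}$ as a subsequence and is not in $H$.
Thus the strings in $H$ have boundedly many characters outside their two longest runs.
It follows that $H$ is covered by finitely many patterns $\tau$ with two variable runs.

By Theorem~\ref{thm:two}, each $S(\tau)$ is the union of a finite set and finitely many progressions $\{(i+pt,k+pt)\mid t\in\N\}$.
For each progression, the set of $t$ with $\tau(i+pt,k+pt)\in H$ is closed downwards, so it is finite or all of $\N$.
This gives (ii).

(ii)$\Rightarrow$(iii).
Each of the finitely many sets in (ii) is context-free.

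(iii)$\Rightarrow$(iv).
Apply a finite transducer and (F1), as in the proof of Theorem~\ref{thm:three}.

(iv)$\Rightarrow$(i).
Suppose that (i) fails.
For every $B$, choose a string in $H$ with three runs longer than $B$, and let $c,d,e$ be their characters from left to right.
If $c=d$, let $\xi\ne c$ be a character lying between the first two of these runs, and otherwise let $\xi=\varepsilon$.
Define $\eta$ in the same way from the last two runs.
Some tuple $(c,\xi,d,\eta,e)$ occurs for infinitely many $B$.
The pattern $\tau=(\varepsilon,c,\xi,d,\eta,e,\varepsilon)$ is then proper, and $H$ contains $\tau(x)$ for all $x\in\N^3$.
By Lemma~\ref{lem:sym}, it suffices to show that $S(\tau)$ is invariant under exchanging two coordinates.

If $\xi$ and $\eta$ are both empty or both nonempty, reversal followed by a permutation of the alphabet exchanges the first and third coordinates.
Otherwise, up to reversal, the strings are $c^i\xi c^ke^j$, where $\xi$ and $e$ are characters different from $c$.
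If $\xi\ne e$, this is the disjunctive sum of $c^i\xi c^k$ and $e^j$, and reversing the first summand exchanges $i$ and $k$.

It remains to treat $\xi=e$.
We claim that $c^iec^ke^j\in\ppos$ if and only if $i+k\notin\{0,j\}$ and no $\PP$-position arises by decreasing one of $i,k,j$.
If $k\ge1$, the only other move leads to $c^{i+k}e^j$, which is a $\PP$-position exactly when $i+k=j$.
So the claim holds in this case.
If $k=0$, the string is $c^ie^{j+1}$.
When it is a $\PP$-position we have $i=j+1$, and the stated conditions hold.
Conversely, the only other move leads to $c^i$, which is an $\NN$-position under these conditions.
This proves the claim.
The recursion in the claim is symmetric in $i$ and $k$, so by induction on $i+j+k$ the same is true of $S(\tau)$.
\end{proof}

For example, the family $\{\ta^i\tb^t\ta^k\mid i,k\in\N,\ t\le j\}$ satisfies (i), and $\ta^*\tb^*\tc^*$ does not.
These two instances correspond to the periodicity theorem and the non-context-freeness theorem of~\cite{mys}.

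\section{Conclusion}

We extended the periodicity of $L(j)$ to any two runs in any context, showed that three separate variable runs always destroy context-freeness, and classified the families closed under moves whose $\PP$-positions are periodic.
The gap between the bounds in Theorem~\ref{thm:Lj} remains open.
We also do not know whether Lemma~\ref{lem:sym}'s conclusion that $S(\tau)$ is not semilinear holds without the symmetry assumption.

\end{document}
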